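# Exact Maximum Likelihood for Random Utility Models in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside the Plackett-Luce model, the likelihood of a random utility model (RUM) has no known closed form, and fast algorithms give up statistical efficiency by breaking rankings into pairs. We prove that this sacrifice is unnecessary for a class of log-concave RUMs that includes the Gaussian and logistic models. Given full or top-$t$ rankings of arbitrary subsets, of total size $N$, the true likelihood can be maximized to accuracy $\varepsilon$ in time $N\cdot\mathrm{poly}(R,\log(N/\varepsilon))$, where $R$ bounds the mean utilities. For bounded $R$, the maximizer attains the Cramér-Rao bound with a number of full rankings polylogarithmic in the number $m$ of alternatives. In contrast, every consistent rank-breaking-then-composite-likelihood estimator for the Gaussian RUM can lose a factor $m^{1/2-o(1)}$ in variance, whatever its weights. The main tool is a complex zero-free region for the likelihood whose width does not depend on the length of the ranking.

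## 1. Introduction

A random utility model (Thurstone, 1927) explains a ranking as the order of independent noisy utilities. With Gumbel noise it is the Plackett-Luce model, whose likelihood is an explicit product. With Gaussian or logistic noise, the likelihood of one ranking of $m$ alternatives is an $m$-dimensional integral, typically of size $e^{-\Theta(m\log m)}$.

Rank-breaking avoids this integral by fitting pairwise comparisons extracted from the data (Azari Soufiani et al., 2014; Khetan & Oh, 2016). Zhao & Xia (2018) developed a general version, *rank-breaking-then-composite-marginal-likelihood* (RBCML), with weights $\mathcal G$ on pairs of positions and $\mathcal W$ on pairs of alternatives. They determined which weights are consistent, and left open the optimal weights and the extension to partial orders. Behind both problems lies one question: how much statistical efficiency must a fast algorithm for a general RUM give up?

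**Our Contributions.** We answer this for *regular* RUMs (Definition 1), with data consisting of full or top-$t$ rankings of arbitrary subsets.

*None. The maximum likelihood estimator (MLE) itself can be computed in nearly linear time, and no choice of RBCML weights matches its accuracy in general.*

**Theoretical contributions.** We identify a complex-analytic form of log-concavity that survives any number of ordered integrations with no loss in its constants (Theorem 1). Consequently, after a negligible truncation, the negative Hessian of the log-likelihood is a graph Laplacian whose weights change slowly, in relative terms, under $\ell_\infty$ perturbations of the parameter (Theorem 2). For Plackett-Luce this property can be read off the closed form.

From it we derive a finite-sample, entrywise form of Cramér-Rao efficiency (Theorem 3). For long rankings, the MLE is asymptotically as accurate as if the latent utilities had been observed (Corollary 1). Optimally weighted RBCML can be worse than the MLE by a factor $m^{1/2-o(1)}$ (Theorem 4).

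**Algorithmic contributions.** We compute the log-likelihood of a ranking, its gradient and a compressed Hessian in time nearly linear in its length (Theorem 5). This gives the MLE in nearly linear time on every comparison design (Theorem 6). For comparison, the only consistent breaking for the Gaussian RUM creates $\binom m2$ pairs from each ranking. Our results are complexity bounds: the polylogarithmic factors are large, and we report no experiments.

**Related Work and Discussions.** Azari Soufiani et al. (2012) proved concavity of the log-likelihood for log-concave noise and proposed Monte Carlo EM. General log-concave integration (Lovász & Vempala, 2006) evaluates the likelihood in time polynomial in $m$ and $1/\varepsilon$, far from linear. Writing the likelihood as an iterated one-dimensional integral is classical (Hayter & Liu, 1996; Miwa et al., 2003; Craig, 2008). That recursion takes linear time on a fixed grid, but we know of no earlier analysis giving relative accuracy with polylogarithmic work per alternative.

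Hajek et al. (2014) proved a lower bound for general RUMs by revealing the latent utilities, and matched it up to a logarithm for Plackett-Luce. Han & Xu (2025) gave an entrywise theory for Plackett-Luce. For pairwise logistic data, Yang & Ma (2026) and Han et al. (2026) treat general graphs more finely than we do. Shah et al. (2016) and Vojnovic & Yun (2017) allow general noise for pairs and top choices. To our knowledge, Theorem 3 is the first finite-sample efficiency result for long rankings under non-Gumbel noise. Corollary 1 is a high-dimensional relative of the efficiency of rank tests (Hájek & Šidák, 1967).

Deriving algorithms from zero-freeness is a theme of approximate counting (Barvinok, 2016). Our outer optimization loop, including its regularizer, is the box-constrained Newton method of Cohen et al. (2017).

## 2. Preliminaries

Alternative $i\in\{1,\dots,m\}$ has utility $u_i$ with density $e^{-U_i}$, where $U_i(x)=V_i(x-\theta_i)$. The utilities are independent, the shapes $V_i$ are known, and $\theta$ is unknown.

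**Definition 1 (Regular RUMs).** Let $\kappa\ge1$. A shape $V$ is *$\kappa$-regular* if $V'(\kappa)\ge1/\kappa$, $V'(-\kappa)\le-1/\kappa$, and $V$ extends holomorphically to the strip $|\operatorname{Im}z|<1/\kappa$ with
$$\operatorname{Re}V''(z)>0,\qquad |V'(z)|\le\kappa(1+|z|)^\kappa .$$
An RUM is *regular* if all its shapes are $\kappa$-regular.

**Example 1.** Gaussian densities have constant $V''$. Logistic, hyperbolic secant and skewed (type IV) logistic densities have $V''(z)=a\operatorname{sech}^2(bz)$. All are regular, and different alternatives may use different ones. The Gumbel density fails the growth condition.

Throughout, the RUM is regular, $R\ge1$, and accuracy parameters lie in $(0,1/2)$. Constants $c,C$ and the polynomials written $\mathrm{poly}$ depend only on $\kappa$. Running times count real arithmetic operations and evaluations of elementary functions and of the $V_i$.

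**Definition 2 (Observations).** An *observation* $O$ on a set $S$ of $k\ge2$ alternatives lists the $t$ best members of $S$ in order, for some $1\le t\le k$. Its log-likelihood is $\ell(\theta)=\log\Pr_\theta(O)$. A *profile* consists of observations $O_1,\dots,O_n$ on sets $S_j$ that cover all alternatives. Its size is $N=\sum_j|S_j|$ and its log-likelihood is $L=\sum_j\ell_j$.

These functions are concave by Prékopa's theorem, and are invariant under common shifts of $\theta$.

When discussing one observation, we label $S=\{1,\dots,k\}$ so that $1,\dots,q-1$ are unranked and $u_q<\dots<u_k$. Put $i^+=\max(i+1,q)$. Then $O=\{u_i<u_{i^+}\text{ for all }i<k\}$. We write $i\preceq l$ if $l\in\{i,i^+,i^{++},\dots\}$.

For any fixed event $A$ of positive probability,
$$\partial_i\log\Pr(A)=E[U_i'(u_i)\mid A],\qquad \partial_i\partial_j\log\Pr(A)=\operatorname{Cov}(U_i',U_j'\mid A)-\mathbf 1_{i=j}E[U_i''\mid A].\tag{1}$$

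**Lemma 1 (Truncation).** On $\|\theta\|_\infty\le R$, the first and second partial derivatives of $\ell$ are bounded by $\mathrm{poly}(R,\log k)$. For each $\eta$ there is $T\ge R$ with $T=O(R+\log(k/\eta))$ such that
$$\tilde\ell(\theta)=\log\Pr\nolimits_\theta(\tilde O),\qquad \tilde O=O\cap\{\max_{i\in S}|u_i|\le T\},$$
is within $\eta$ of $\ell$ on this box, and the same holds for all first and second partial derivatives. Any larger $T$ also works.

The three lemmas and the corollary are proved in the appendix. We also use Carathéodory's inequality: if $f$ is holomorphic with $\operatorname{Re}f>0$ on $|z|<\rho$, then
$$|f'(0)|\le 2\operatorname{Re}f(0)/\rho.\tag{2}$$

## 3. Preservation of Complex Log-Concavity

Fix $T\ge1$ and put $W=2T+1$. Cauchy's estimate and (2) give $M=\mathrm{poly}(T)$, with $M\ge\max(W,2\kappa)$, such that every regular shape satisfies
$$|V'(w)|,\ |V''(w)|\le M,\qquad |\arg V''(w)|\le M|\operatorname{Im}w|$$
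for $|\operatorname{Re}w|\le6T$ and $|\operatorname{Im}w|\le1/M$. Set
$$r=\frac1{400M},\qquad\delta=r^5,\qquad \Delta=\{|z|\le2r\},\qquad Q=\{r\le\operatorname{Re}z\le W,\ |\operatorname{Im}z|\le\delta\},$$
and let $\Omega=\Delta\cup Q$.

A *potential* is a function $U(z)=V(z+a-\zeta_i)$, where $V$ is regular, $a\in[-2T,2T]$, and $\zeta_i$ is a coordinate of a complex vector $\zeta$. We consider functions $\alpha(z;\zeta)$ that are holomorphic near $\Omega\times\{\|\zeta\|_\infty\le r\}$ and real for real arguments. With primes denoting $z$-derivatives, put
$$h=\alpha'/\alpha,\qquad d=-h'/h,\qquad \psi=d-1/z.$$
For a positive increasing function on the real line, log-concavity says that $d\ge0$. The next definition keeps $d$ bounded and nearly positive off the real line.

**Definition 3 (Admissibility).** Let $\lambda\in\{1,2\}$, and put $B=2\lambda M$, $D=2\lambda/r$ and $\beta(x)=\lambda\delta r^{-2}(1+x)$. We call $\alpha$ *$\lambda$-admissible* if the following hold.

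- **(A1)** For $\|\zeta\|_\infty\le r$, the function $\alpha$ has a zero of fixed order $\nu\ge1$ at $0$, neither $\alpha$ nor $\alpha'$ vanishes on $\Delta\setminus\{0\}$, and $|\psi|\le B$ on $\Delta$.
- **(A2)** For $\|\zeta\|_\infty\le\delta$, none of $\alpha,\alpha',d$ vanishes on $Q$, and there $|d|\le D$ and $|\arg d|\le\beta(\operatorname{Re}z)$.
- **(A3)** For $\|\zeta\|_\infty\le\delta$, we have $|\arg h|\le2\delta D$ on $Q$, with $\arg h\le0$ on the top edge and $\arg h\ge0$ on the bottom edge.

Note that $Br\le1/100$. By (A1), on $\Delta$,
$$zh(z)=\nu\exp\Big(-\int_0^z\psi\Big),\qquad |\arg(zh)|\le B|z|\le\tfrac1{50}.\tag{3}$$

**Theorem 1 (Preservation under integration and products).**

(a) If $U$ is a potential and $\alpha_0$ is $\lambda$-admissible or identically $1$, then $\alpha(z)=\int_0^ze^{-U}\alpha_0$ is $\lambda$-admissible.

(b) Any nonempty finite product of $1$-admissible functions is $2$-admissible.

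**Proof:** (a) Let $h_0,d_0,\psi_0,\nu_0$ belong to $\alpha_0$. If $\alpha_0\equiv1$, put $h_0=0$ and $\nu_0=0$, drop the terms containing $h_0$, and take $\omega=1$ below. From $\alpha'=e^{-U}\alpha_0$ we obtain
$$d=h-h_0+U',\qquad d'=h_0(d_0-d)+d(U'-d)+U''.\tag{4}$$
The coefficient $h_0$ can be as large as the number of earlier integrations. We therefore differentiate in the direction that makes it positive, so that its term only pulls $d$ towards $d_0$.

*Step 1: the disc.* The function $\psi$ is holomorphic near $0$, and (4) becomes
$$z\psi'=zh_0(\psi_0-\psi)+U'-2\psi+z\big(\psi(U'-\psi)+U''\big).\tag{5}$$
Hence $\psi(0)=(\nu_0\psi_0(0)+U'(0))/(\nu_0+2)$, and $|\psi(0)|<B$.

Take the largest $\rho\le2r$ such that, on $|z|<\rho$, the function $\alpha$ vanishes only at $0$ and $|\psi|<B$. By the identity in (3), $zh$ is bounded there. Since $\alpha'\ne0$ away from $0$, the function $\alpha$ has no zero on $|z|=\rho$.

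Suppose $|\psi(z)|=B$ at a point of this circle. This point maximizes $|\psi|$ on the disc, so $z\psi'/\psi$ is real and nonnegative. Multiply (5) by $\omega/\psi$, where $\omega=|zh_0|/(zh_0)$, and take real parts. The left side is nonnegative. The right side is at most
$$0+M/B-2\cos\tfrac1{50}+2r(M+B+M/B)<0.$$
This contradiction shows that $\rho=2r$ and proves (A1).

*Step 2: the left edge of $Q$.* From now on $\|\zeta\|_\infty\le\delta$. For $0\le x\le r$ and $|y|\le\delta$, apply Schwarz's lemma to
$$s\mapsto\psi(x+isy;s\zeta)-\psi(x;0),\qquad |s|\le r/\delta.$$
It gives $|\operatorname{Im}\psi(x+iy;\zeta)|\le2B\delta/r$. On the left edge of $Q$ we therefore have
$$|d|<2/r,\qquad |\arg d|\le2\delta/r,\qquad |\arg h+\arg z|\le3B\delta\le0.03\,\delta/r.$$
Thus (A2) holds strictly on this edge. Moreover, $\arg h$ is negative at the top corner and positive at the bottom corner.

*Step 3: the rectangle.* Let $Q_x=Q\cap\{\operatorname{Re}z\le x\}$. Let $x^*>r$ be the supremum of those $x\le W$ for which (A2) holds on $Q_x$ with strict inequalities. Since $|(\log h)'|\le D$, the function $h$ stays bounded, so $\alpha\neq0$ on $Q_{x^*}$.

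Also $d\ne0$ there. Indeed, at a zero, (4) gives $\operatorname{Re}d'=\operatorname{Re}(h_0d_0+U'')>0$, which would make $\operatorname{Re}d$ negative just to the left.

On the top edge, $\operatorname{Im}U'\ge0$, because $\operatorname{Im}(z-\zeta_i)\ge0$ and $\operatorname{Re}V''>0$. Hence $\varphi=\arg h$ satisfies
$$\partial_x\varphi=\operatorname{Im}(h_0-U'-h)\le-|h|\sin\varphi$$
along that edge. It starts negative, so it cannot become positive. Symmetrically, $\varphi\ge0$ on the bottom edge. Thus $\varphi$ vanishes somewhere on each vertical segment, and $|d|\le D$ gives (A3) on $Q_{x^*}$.

Suppose that an inequality of (A2) is an equality at some $z$ with $\operatorname{Re}z=x^*$. Put $\omega=|h_0|/h_0$. By (A3) for $\alpha_0$, the point $z-s\omega$ lies in $Q_{x^*}$ for small $s>0$, even if $z$ is a corner. By (4),
$$\omega\frac{d'}d=|h_0|\Big(\frac{d_0}d-1\Big)-\omega d+\frac{\omega U''}d+\omega U'.\tag{6}$$

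If $|d(z)|=D$, comparison with $z-s\omega$ shows that the left side has nonnegative real part. The real part of the right side is at most $0-D/2+M/D+M<0$, a contradiction.

If $\arg d(z)=\beta(x^*)$, the same comparison shows that the left side has imaginary part at least $\beta'\operatorname{Re}\omega\ge\delta/(2r^2)$. On the other hand,
$$|\arg d_0|\le\beta(x^*),\qquad |\arg\omega|+|\arg U''|\le9\delta/r\le\beta(x^*)<1.$$
So each of the first three terms on the right of (6) has nonpositive imaginary part. The last has imaginary part at most $2M\delta+8M\delta/r\le\delta/(40r^2)$, again a contradiction. The case $\arg d(z)=-\beta(x^*)$ is symmetric.

Therefore (A2) is strict on $Q_{x^*}$, which forces $x^*=W$.

(b) For a product, $h=\sum_jh_j$ and $d=\sum_jh_jd_j/\sum_jh_j$. On $\Delta$, (3) gives $zh\ne0$ and $|\psi|\le2M/\cos\frac1{50}\le4M$. On $Q$, the conditions (A3) pass to sums. They give $|d|\le(2/r)/\cos(4\delta/r)\le4/r$ and
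$$|\arg d|\le\delta r^{-2}(1+\operatorname{Re}z)+8\delta/r\le2\delta r^{-2}(1+\operatorname{Re}z).\qquad\blacksquare$$

## 4. Stability of the Hessian

Take $T$ from Lemma 1 and $\delta$ from Section 3. Then $1/\delta=\mathrm{poly}(R,\log(k/\eta))$, and $k$ enters only through the truncation level $T$.

**Theorem 2 (Zero-freeness and stability).** Let $\theta$ be real with $\|\theta\|_\infty\le R$, and let $\zeta$ be complex with $\|\zeta\|_\infty<\delta$. Then the truncated likelihood does not vanish at $\theta+\zeta$, and $\operatorname{Re}\partial_i\partial_j\tilde\ell(\theta+\zeta)>0$ for all distinct $i,j\in S$. Consequently $c_{ij}=\partial_i\partial_j\tilde\ell$ is positive on the real box, and there
$$|\log c_{ij}(\theta)-\log c_{ij}(\theta')|\le(2/\delta)\,\|\theta-\theta'\|_\infty.$$

**Proof:** Move $-T$ to the origin, so that $U_i(z)=V_i(z-T-\theta_i-\zeta_i)$. Define
$$\alpha_l(z)=\int_0^ze^{-U_l}\prod_{i:\,i^+=l}\alpha_i .$$
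A product of several factors occurs only at $l=q$. By Theorem 1, every $\alpha_l$ is therefore $2$-admissible. The truncated likelihood equals $\alpha_k(2T)$, so it is nonzero.

*Descending paths.* Let $\Phi_l^t$ be the flow of $\dot z=-1/h_l(z)$, so that $\alpha_l(\Phi_l^tz)=e^{-t}\alpha_l(z)$. By (A3), the flow moves left in $Q$ and cannot cross the top or bottom edge. By (3), it decreases $|z|$ to $0$ in $\Delta$. Thus it preserves $\Omega$.

Call a path *descending* if it starts at $2T$ and follows finitely many of these flows in succession. On every such path, for all $l$,
$$|\arg h_l|\le0.1,\qquad|\arg U_l''|\le0.1,\qquad\int|\operatorname{Im}(d(w)\,\mathrm dw)|\le0.1,\tag{7}$$
where $d$ is the function $d_l$ of the flow being followed.

To see this, split the path where it reaches $\operatorname{Re}z=r$. The first part has length at most $2W$, and contributes at most $2W\cdot(4/r)\cdot(\beta(W)+8\delta/r)<0.01$ to the integral. On the second part, (3) bounds the total variation of $\arg z$ by $\int_0^{2r}\tan(Bs)\,\mathrm ds/s<0.03$, and $\int|\psi||\mathrm dw|<0.03$. Since $d=1/z+\psi$, the third bound follows. The first follows from (A3), (3) and the bound on $\arg z$. The second follows from the choice of $M$.

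*A complex sampler.* Let $E_1,\dots,E_k$ be independent standard exponential variables. Put $X_{k+1}=2T$ and $X_l=\Phi_l^{E_l}(X_{l^+})$. For $\zeta=0$, this samples the translated utilities given $\tilde O$. In general, substituting $w=\Phi_l^tz$ gives
$$E f(\Phi_l^{E_l}z)=\frac1{\alpha_l(z)}\int_0^zf\,\alpha_l'$$
for every $f$ holomorphic near $\Omega$. Induction along $i,i^+,\dots,l$ then yields
$$\partial_i\log\alpha_l(z)=E[U_i'(X_i)\mid X_{l^+}=z]\qquad(i\preceq l),\tag{8}$$
where the conditioning means that the recursion is started at $z$. The $X_i$ are bounded and holomorphic in $z$ and $\zeta$, so we may differentiate under expectations.

We have $\partial X_l/\partial X_{l^+}=h_l(X_{l^+})/h_l(X_l)=\exp\int d_l\,\mathrm dw$, where the integral follows the flow. By (7), any product of consecutive such factors has argument at most $0.1$ in absolute value. Differentiating (8) in $z$ gives
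$$\partial_ih_l(z)=E\big[U_i''(X_i)\,\partial X_i/\partial z\big]\qquad(i\preceq l).\tag{9}$$
Hence, on descending paths, $\partial_ih_l\neq0$ and $|\arg\partial_ih_l|\le0.2$ if $i\preceq l$. Otherwise $\partial_ih_l=0$.

Next differentiate the identity $\int_{X_l}^{X_{l^+}}h_l=E_l$ in $\zeta_i$:
$$\partial_iX_l=\frac{\partial X_l}{\partial X_{l^+}}\partial_iX_{l^+}+b_l,\qquad b_l=\frac1{h_l(X_l)}\int_0^{E_l}\frac{\partial_ih_l}{h_l}(\Phi_l^tX_{l^+})\,\mathrm dt.$$
Each $b_l$ is zero or has $|\arg b_l|\le0.4$, and $b_k\ne0$. So
$$\partial_iX_j=\sum_{j\preceq l\le k}\frac{\partial X_j}{\partial X_l}\,b_l$$
is nonzero, with $|\arg\partial_iX_j|\le0.5$. For $i\ne j$, (8) gives $\partial_i\partial_j\tilde\ell=E[U_j''(X_j)\,\partial_iX_j]$. This has positive real part, because $0.6<\pi/2$.

Finally, apply (2) to $s\mapsto c_{ij}(\theta+sv)$ with $\|v\|_\infty=1$, and integrate along the segment from $\theta$ to $\theta'$. $\blacksquare$

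For a profile, use a common $T$. Let $H(\theta)=-\nabla^2L(\theta)$, and let $\tilde H(\theta)$ be the Laplacian whose edge weights are the sums of the $c_{ij}$ over all observations. Shift invariance gives $H\mathbf 1=0$. By Lemma 1 and Theorem 2, the following holds on the box.

**(S)** *Each row of $H-\tilde H$ has $\ell_1$ norm at most $2N\eta$. Between $\theta$ and $\theta'$, each weight of $\tilde H$ changes by a factor of at most $\exp(2\|\theta-\theta'\|_\infty/\delta)$.*

Letting $\eta\to0$ shows that $H$, and each $-\nabla^2\ell_j$, is itself a Laplacian with nonnegative weights.

## 5. Statistical Efficiency of the MLE

Let the observations be drawn independently under $\theta^*$, with the sets $S_j$ and depths $t_j$ fixed in advance. The Fisher information $\mathcal I=EH(\theta^*)$ is a Laplacian. Let $I_{\min}=\min_i\mathcal I_{ii}$, and let $\gamma$ be the smaller of $1$ and the second smallest eigenvalue of $\operatorname{diag}(\mathcal I)^{-1/2}\,\mathcal I\operatorname{diag}(\mathcal I)^{-1/2}$.

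Write $\operatorname{osc}v=\max_{a,b}(v_a-v_b)$, and put
$$\xi=\mathcal I^+\nabla L(\theta^*).$$
This is a sum of independent centered vectors. Its covariance is exactly the Cramér-Rao bound $\mathcal I^+$.

**Lemma 2.** Suppose $\gamma>0$, and let $A$ be a Laplacian with $\mathcal I/C_1\preceq A\preceq C_1\mathcal I$. For $b\perp\mathbf 1$,
$$\operatorname{osc}(A^+b)\le\frac{C_2}\gamma\log\Big(\frac{2\operatorname{tr}\mathcal I}{I_{\min}}\Big)\max_i\frac{|b_i|}{\mathcal I_{ii}},$$
where $C_2$ depends only on $C_1$.

**Theorem 3 (Finite-sample efficiency).** Let $\|\theta^*\|_\infty\le R$. There is $\Lambda=\mathrm{poly}(R,\log(N/\varepsilon))$ with the following property. If $\gamma^2I_{\min}\ge\Lambda$, then with probability at least $1-\varepsilon$ the MLE $\hat\theta$ exists, is unique up to shifts, and
$$\operatorname{osc}(\hat\theta-\theta^*-\xi)\le\frac{\Lambda}{\gamma^2I_{\min}},\qquad\operatorname{osc}\xi\le\frac\Lambda{\sqrt{\gamma I_{\min}}}.$$

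**Proof:** Write $\lesssim$ for an inequality up to a factor $\mathrm{poly}(R,\log(N/\varepsilon))$. We choose $\Lambda$ last. Use (S) with radius $R+1$ and $\eta=1/(100N)$. Put $s_j=\nabla\ell_j(\theta^*)$, $H_j=-\nabla^2\ell_j(\theta^*)$ and $H=\sum_jH_j$.

By Lemma 1, all entries of $s_j$ and $H_j$ are $\lesssim1$. Since $H_j$ is a Laplacian,
$$v^\top H_jv\lesssim\min_c\|v-c\mathbf 1\|_2^2\le\frac{v^\top\mathcal Iv}{\gamma I_{\min}}.$$
The matrix Chernoff inequality (Tropp, 2012) gives $\mathcal I/2\preceq H\preceq2\mathcal I$ with probability at least $1-\varepsilon/3$.

By Lemma 2, $\operatorname{osc}(\mathcal I^+s_j)\lesssim1/(\gamma I_{\min})$. Also $\operatorname{Var}(\xi_a-\xi_b)\le2/(\gamma I_{\min})$. Bernstein's inequality therefore gives a number $\sigma\lesssim(\gamma I_{\min})^{-1/2}$ such that, with probability at least $1-\varepsilon/3$, all initial and final partial sums of $\xi=\sum_j\mathcal I^+s_j$ have oscillation at most $\sigma$.

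We next bound
$$((\mathcal I-H)\xi)_i=\sum_{j,l}\big((EH_j-H_j)\mathcal I^+s_l\big)_i,$$
using $|(Av)_i|\le A_{ii}\operatorname{osc}v$ for Laplacians $A$.

- The terms with $l=j$ total $\lesssim\mathcal I_{ii}/(\gamma I_{\min})$.
- The terms with $l<j$ form a martingale in $j$. Stop it when a partial sum of $\xi$ first has oscillation above $\sigma$. Its increments are $\lesssim\sigma$, and its predictable variance is at most $\sigma^2\sum_jE(H_j)_{ii}^2\lesssim\sigma^2\mathcal I_{ii}$. Freedman's inequality bounds it by $\lesssim\sigma\sqrt{\mathcal I_{ii}}$.
- The terms with $l>j$ are handled in the same way in reverse order.

So, outside a further event of probability $\varepsilon/3$, we have $|((\mathcal I-H)\xi)_i|\lesssim\mathcal I_{ii}/(\gamma I_{\min})$ for all $i$.

For large $\Lambda$ we have $\|\xi\|_\infty\le\sigma\le\delta/4$. Write
$$b:=\nabla L(\theta^*+\xi)=(\mathcal I-H)\xi+\int_0^1\big(H-H(\theta^*+t\xi)\big)\xi\,\mathrm dt.$$
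By (S), coordinate $i$ of the integral is $\lesssim\sigma^2\mathcal I_{ii}+1$. Hence $|b_i|/\mathcal I_{ii}\lesssim1/(\gamma I_{\min})$.

The eigenvalues of $\mathcal I$ on $\mathbf 1^\perp$ are at least $\gamma I_{\min}\ge\Lambda$. So (S) also shows that $H(\theta)$ is within constant factors of $\mathcal I$ whenever $\|\theta-\theta^*\|_\infty\le\delta$. Solve
$$\dot\theta(t)=H(\theta(t))^+b,\qquad\theta(0)=\theta^*+\xi.$$
By Lemma 2, the speed in oscillation norm is $\lesssim1/(\gamma^2I_{\min})$. For large $\Lambda$, the solution therefore stays within $\delta/2$ of $\theta^*$ up to time $1$. Along it, $\nabla L(\theta(t))=(1-t)b$. Thus $\theta(1)$ maximizes the concave function $L$. It is unique up to shifts because $H(\theta(1))$ is definite on $\mathbf 1^\perp$. $\blacksquare$

**Corollary 1 (Rankings are as informative as utilities).** Fix $R$, and suppose the profile consists of $n$ full rankings of all $m$ alternatives. Then $\gamma\asymp1$ and $I_{\min}\asymp n$, uniformly in $m$.

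Suppose further that all shapes equal $V$, that $m\to\infty$, and that $n\ge(\log m)^C$ for a large enough constant $C$. Then for $a\ne b$,
$$\sqrt n\,\big((\hat\theta_a-\hat\theta_b)-(\theta^*_a-\theta^*_b)\big)\xrightarrow{d}\mathcal N(0,2/I_V),\qquad I_V=\int(V')^2e^{-V}.$$

The variance $2/I_V$ is the Cramér-Rao bound for an observer who sees all the latent utilities.

## 6. Inefficiency of RBCML

Consider full rankings from the unit-variance Gaussian RUM. By Theorem 9 of Zhao & Xia (2018), a consistent RBCML has uniform $\mathcal G$ and connected, symmetric $\mathcal W$. By the implicit function theorem, its output is then a differentiable function of the pairwise comparison frequencies. The next theorem therefore covers all such weights, including weights tuned to the true parameter.

**Theorem 4.** Let $\theta^*=(b,0,\dots,0)$ with $b=\frac32\sqrt{2\log m}$, and let $\tau(\theta)=\theta_1-\frac1{m-1}\sum_{i>1}\theta_i$. As $n\to\infty$, the MLE of $\tau$ has asymptotic variance at most $m^{1/4+o(1)}/n$. Every estimator of $\tau$ that is a differentiable function of the pairwise frequencies, and is consistent near $\theta^*$, has asymptotic variance at least $m^{3/4-o(1)}/n$. Here $o(1)$ refers to $m\to\infty$.

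**Proof:** Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

By the delta method, a pairwise estimator has asymptotic variance $\operatorname{Var}(Y)/n$, where $Y$ is a linear combination of the indicators $\mathbf 1\{u_i>u_j\}$. Consistency gives $\partial_1EY=1$. Averaging $Y$ over permutations of $2,\dots,m$ preserves this derivative and does not increase the variance. The average is an affine function of $Y_0$, the fraction of the other alternatives that beat alternative $1$.

Now $EY_0=\Phi(-b/\sqrt2)$, so $|\partial_1EY_0|\le e^{-b^2/4}$. Restricting the second moment to $u_1\in[b/3-1,b/3]$ gives
$$\operatorname{Var}Y_0\ge\operatorname{Var}\Phi(-u_1)\ge e^{-b^2/3-O(b)}-e^{-b^2/2}.$$
Hence $\operatorname{Var}Y\ge e^{b^2/6-O(b)}=m^{3/4-o(1)}$.

For the MLE, symmetry and zero row sums give $\mathcal Ie_1=\mathcal I_{11}\nabla\tau$. By Theorem 3, its asymptotic variance is $1/\mathcal I_{11}$. Let $Z=\max_{i>1}u_i$, and let $p=E\Phi(Z-b)$ be the probability that alternative $1$ is not first. Then $\mathcal I_{11}\ge n(\partial_1p)^2/p$.

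Since $Z/\sqrt{2\log m}\to1$ in probability, $|\partial_1p|=E\phi(Z-b)\ge m^{-1/4-o(1)}$. Since $\Phi\le2\phi$ on the negative axis,
$$p\le2|\partial_1p|+\Pr(Z>b)\le2|\partial_1p|+m^{-5/4}.$$
Thus $\mathcal I_{11}\ge nm^{-1/4-o(1)}$. $\blacksquare$

In this example $R=O(\sqrt{\log m})$, so the algorithm of the next section still runs in nearly linear time.

## 7. The Algorithm

We use three facts from approximation theory (Trefethen, 2013, Chapters 8, 15 and 19). Let $J$ be an interval and $0<\rho\le1$.

- **(F1)** If $f$ is holomorphic and bounded by $B$ within distance $\rho|J|$ of $J$, its Chebyshev interpolant of degree $\nu$ has error at most $CB\rho^{-1}e^{-c\rho\nu}$ on $J$. For $\rho=1$, such a bound also holds within distance $c|J|$ of $J$.
- **(F2)** This interpolation amplifies errors in the data by $O(\log\nu)$.
- **(F3)** Gauss-Legendre quadrature with $\nu$ nodes has positive weights. Its error is at most $CB|J|\rho^{-1}(1+\rho)^{-2\nu}$ if $f$ is holomorphic and bounded by $B$ in the Bernstein ellipse of $J$ with parameter $1+\rho$.

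Our integrands can be sharply peaked, so we need a quadrature rule that adapts to them.

**Lemma 3 (Quadrature).** Let $\Psi(t)=\Psi_0(t)-a\log t-b\log(1-t)$ be convex on $(0,1)$, where $0\le a,b\le B$ and $B\ge2$. Suppose $\Psi_0$ is holomorphic and bounded by $B$ within distance $\rho$ of $[0,1]$, and can be evaluated with error at most $1$. In time $\mathrm{poly}(1/\rho,\log(B/\eta))$ one can find nodes $t_s$ and weights $w_s>0$ such that
$$\Big|\sum_sw_se^{-\Psi(t_s)}f(t_s)-\int_0^1e^{-\Psi}f\Big|\le\eta\int_0^1e^{-\Psi}$$
for every $f$ that is holomorphic and bounded by $1$ in that neighborhood.

A *product biclique* is a complete bipartite graph with edge weights $a_ib_j$, where $a_i,b_j\ge0$. It is stored by its vertex weights.

**Theorem 5 (Evaluating the likelihood).** Let $O$ be an observation on $k$ alternatives, and let $\|\theta\|_\infty\le R$. In deterministic time $k\cdot\mathrm{poly}(R,\log(k/\eta))$ one can compute:

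(a) $\ell(\theta)$ and every $\partial_i\ell(\theta)$, each within $\eta$;

(b) a list of product bicliques whose total weight on each pair $\{i,j\}$ is within $\eta$ of $\partial_i\partial_j\ell(\theta)$.

**Proof:** Write $\mathrm{poly}$ for $\mathrm{poly}(R,\log(k/\eta))$. By Lemma 1, applied with radius $R+1$ and accuracy $\eta/2$, it suffices to treat $\tilde\ell$.

*Kernels.* For an interval $I$ of labels and $x,y\in[-T,T]$, define
$$K_I(x,y)=\log\int\prod_{i\in I}e^{-U_i(x+t_i(y-x))}\,\mathrm dt.$$
The integral is over $t\in[0,1]^I$ with $t_i<t_{i^+}$ whenever $i,i^+\in I$, and $K_\emptyset=0$. Then $\tilde\ell=k\log(2T)+K_S(-T,T)$.

For fixed $x$, both functions $z\mapsto z^{|I|}e^{K_I(x,x\pm z)}$ are built by the operations of Theorem 1. Here we use that the reflection of a regular shape is regular. Hence $K_I(x,\cdot)$ extends holomorphically to distance $\delta$ from $[-T,T]$.

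Its derivative has modulus $|h-|I|/z|=O(k/r)$. This follows from (3) on $\Delta$, and from the decrease of $|h|$ along horizontal lines in $Q$. Evaluating at $y=x$ then shows that $|K_I|\le\mathrm{poly}(k,M)$ on this neighborhood. If $I$ is entirely ranked or entirely unranked, the substitution $t\mapsto1-t$ gives the same statements for $K_I(\cdot,y)$.

For such $I$, we can therefore store $K_I$ to accuracy $\eta'$ as a tensor Chebyshev interpolant of degree $\nu=\mathrm{poly}(M,\log(k/\eta'))$. To see this, apply (F1) and (F2) one variable at a time.

*Merging.* Suppose a ranked label $p\in I$ splits $I$ into a lower part $I_-$ and an upper part $I_+$. With $z=x+t(y-x)$,
$$e^{K_I(x,y)}=\int_0^1t^{|I_-|}(1-t)^{|I_+|}\exp\big(K_{I_-}(x,z)-U_p(z)+K_{I_+}(z,y)\big)\,\mathrm dt.\tag{10}$$
The formula also holds for any singleton $I=\{p\}$. The integrand is log-concave by Prékopa's theorem, so Lemma 3 applies with $\rho=\delta/(2T)$.

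We evaluate (10) at the interpolation nodes. Because the quadrature weights are positive, input errors $\epsilon_-$ and $\epsilon_+$ produce an output error $O(\log^2\nu)(\epsilon_-+\epsilon_++\eta')$.

Merging one alternative at a time would compound this factor $k$ times. We instead put the ranked labels in a balanced binary search tree, and store the kernel of every subtree. The kernel of the unranked block is the sum of its singleton kernels. Intervals containing both types are needed only at $x=-T$. They come from one more merge at $p=q$, interpolated in $y$ alone.

Preprocessing takes $O(k)$ merges. Afterwards, the kernel of any prefix or suffix needed below takes $O(\log k)$ merges, even if one coordinate of $\theta$ has been changed. All computations have depth $O(\log k)$, so the final error is at most $k(C\log\nu)^{O(\log k)}\eta'$. It suffices to take $\log(1/\eta')=\mathrm{poly}$, and then each merge costs $\mathrm{poly}$.

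This computes $\tilde\ell$. By (1), $|\partial_i^2\tilde\ell|\le2M^2$. Finite differences at higher precision therefore give each $\partial_i\tilde\ell$ in time $\mathrm{poly}$, which proves (a).

*The Hessian.* For ranked $p$, put
$$\Gamma_p(z)=K_{\{1,\dots,p-1\}}(-T,z)-U_p(z)+K_{\{p+1,\dots,k\}}(z,T).$$
Given $\tilde O$, the density of $u_p$ is proportional to $(z+T)^{p-1}(T-z)^{k-p}e^{\Gamma_p(z)}$. Moreover,
$$G_i(z):=\partial_i\Gamma_p(z)=E[U_i'(u_i)\mid\tilde O,\ u_p=z].$$
Each value $G_i(z)$ can be computed in time $\mathrm{poly}$ by finite differences. The function $G_i$ is increasing on $[-T,T]$, and is holomorphic and bounded by $M$ within distance $\delta$ of it. This follows from (8) and (9) for $i<p$, by reflection for $i>p$, and directly for $i=p$.

Bisect $\{1,\dots,k\}$ recursively. Each pair $i<j$ is separated by exactly one cut. For a cut just after label $l$, take $p=l^+$. The two sides are independent given $\tilde O$ and $u_p$, so (1) gives $c_{ij}=\operatorname{Cov}(G_i(u_p),G_j(u_p))$.

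Apply Lemma 3 to the density of $u_p$ and the functions $1$, $G_i$, $G_j$ and $G_iG_j$. It gives $\mathrm{poly}$ nodes $z_s$ and probability weights $w_s$, common to all pairs at this cut, such that to the required accuracy
$$c_{ij}\approx\sum_{z_s>z_{s'}}w_sw_{s'}\big(G_i(z_s)-G_i(z_{s'})\big)\big(G_j(z_s)-G_j(z_{s'})\big).$$
Each summand defines a product biclique, since the differences are nonnegative. If a computed difference is negative, we replace it by zero. Each label takes part in $O(\log k)$ cuts, which proves (b). $\blacksquare$

We use the following result of Cohen et al. (2017, Definition 3.3 and Theorem 5.11), in rescaled form. Let $\mathsf q$ be a quadratic on $\mathbb R^m$ with $\mathsf q(0)=0$, whose Hessian is a Laplacian plus a positive diagonal. In time nearly linear in the number of nonzero entries, one can find $z$ with
$$\|z\|_\infty\le\delta,\qquad \mathsf q(z)\le\tfrac12\min_{\|v\|_\infty\le\delta/\chi}\mathsf q(v),\qquad\text{where }\chi=O(\log m).\tag{11}$$

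**Algorithm 1 (Maximum likelihood for regular RUMs).**

Put $\mu=\varepsilon/(2m\cosh R)$ and $F(\theta)=-L(\theta)+\mu\sum_i\cosh\theta_i$. Start at $\theta=0$, and repeat the following $\mathrm{poly}(R,\log(N/\varepsilon))$ times.

1. Apply Theorem 5 to every observation, obtaining $g\approx\nabla F(\theta)$ and a list of bicliques.
2. Sparsify each biclique. Let $A$ be the sum of the resulting Laplacians and $\mu\operatorname{diag}(\cosh\theta_i)$.
3. Find $z$ satisfying (11) for $\mathsf q(z)=g^\top z+\frac{C_0}2z^\top Az$, where $C_0$ is a large absolute constant. Replace $\theta$ by $\theta+z$.

**Theorem 6 (The MLE in nearly linear time).** For every profile of size $N$, Algorithm 1 runs in time $N\cdot\mathrm{poly}(R,\log(N/\varepsilon))$. With probability at least $1-\varepsilon$, its output $\theta$ satisfies
$$L(\theta)\ge\max_{\|\theta'\|_\infty\le R}L(\theta')-\varepsilon.$$

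**Proof:** At $\theta=0$, an observation on $k$ alternatives has probability at least $c^k/k!$. Hence $F(0)=O(N\log N)$. Since $L\le0$, the set $\{F\le F(0)+1\}$ lies in a box of radius $R_1=O(R+\log(N/\varepsilon))$. Use (S) and Theorem 5 with radius $R_1+1$ and $\eta=c\mu/N$.

Consider a product biclique, and put $\bar a=\sum_ia_i$ and $\bar b=\sum_jb_j$. Route a unit flow from $i$ to $j$ along the paths $i\to j'\to i'\to j$, in proportions $b_{j'}a_{i'}/(\bar a\bar b)$. Its energy shows that the weight of edge $ij$ times its effective resistance is at most $6(a_i/\bar a+b_j/\bar b)$.

We can sample edges in proportion to this bound, by choosing a uniform vertex and then a neighbor according to its weight. For a biclique on $s$ vertices, $O(s\log(s/\varepsilon'))$ samples give a factor-$2$ spectral approximation with probability $1-\varepsilon'$ (Spielman & Srivastava, 2011; Tropp, 2012). We choose $\varepsilon'$ small enough for a union bound over the whole run. Any failure probability in (11) can be reduced in the same way by repetition.

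Thus each iteration takes nearly linear time. By (S), with the additive errors absorbed by the diagonal term,
$$A/C_0\preceq\nabla^2F(\theta')\preceq C_0A\qquad\text{whenever }\|\theta'-\theta\|_\infty\le\delta.$$

First suppose $g$ is exact. Then $F(\theta+z)-F(\theta)\le\mathsf q(z)$. Let $\theta^\circ$ minimize $F$, and put $v=\tau(\theta^\circ-\theta)$ with $\tau=\delta/(2\chi R_1)$. By the lower Hessian bound and convexity,
$$C_0^2\,\mathsf q(v/C_0^2)=g^\top v+\frac{v^\top Av}{2C_0}\le F(\theta+v)-F(\theta)\le-\tau\big(F(\theta)-F(\theta^\circ)\big).$$
By (11), each iteration multiplies the optimality gap by at most $1-\tau/(2C_0^2)$.

An error in $g$ of $\ell_1$ norm at most $c\tau\varepsilon$ adds at most $2c\tau\varepsilon$ to the gap per iteration. Theorem 5 provides this accuracy within the stated time. For small $c$, the iterates stay in $\{F\le F(0)+1\}$, and after $O(\tau^{-1}\log(N/\varepsilon))$ iterations the gap is at most $\varepsilon/2$. The regularizer is at most $\varepsilon/2$ on the box of radius $R$, which completes the proof. $\blacksquare$

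The computed estimate inherits Theorem 3. On the event constructed in that proof, $L(\hat\theta)-L(\theta)\ge c\min\{\operatorname{osc}(\theta-\hat\theta),\delta/2\}^2$ for all $\theta$, by the Hessian bound near $\hat\theta$ and concavity. With radius $R+1$ and accuracy $c'(\delta/N)^2$, where $\delta$ is as in that proof, Algorithm 1 therefore returns a point within $1/N$ of the MLE in oscillation norm.

## 8. Summary and Future Work

For regular RUMs, maximum likelihood estimation from full and top-$t$ rankings takes nearly linear time. For bounded mean utilities it attains the Cramér-Rao bound with polylogarithmically many full rankings, whereas the best pairwise weights can lose a polynomial factor in the Gaussian model.

Several questions remain. The exponents in our running time are not optimized, and a practical implementation would need smaller ones. We do not treat unknown shapes, nonsmooth shapes, or partial orders other than top-$t$ lists. Rankings with ties at many levels are the natural next case, since Theorem 1(b) loses a constant factor at each product.

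## Appendix: Proofs

**Proof of Lemma 1.** Above $b=R+\kappa$, every $U_i'$ is at least $1/\kappa$. Condition on the complete order of $S$ and on the set of utilities exceeding $b$. The density of these ordered utilities is proportional to $\prod_ie^{-u_i/\kappa}$ times a decreasing function.

Under the first factor alone, they are order statistics of shifted exponential variables, and their spacings are independent. Harris's inequality in the spacings shows that the decreasing factor can only reduce the upper tail of the maximum. Together with the reflected argument, this gives
$$\Pr\big(\max_{i\in S}|u_i|>R+\kappa+s\mid O\big)\le2ke^{-s/\kappa}.$$

By polynomial growth, $U_i'$, $U_i''$ and $U_i'U_j'$ have conditional $L^2$ norms $\mathrm{poly}(R,\log k)$. The first claim follows from (1). Conditioning further on an event of probability $1-p\ge1/2$ changes the log-probability by at most $2p$, and changes the mean of any $f$ by $O(\sqrt p\,\|f\|_2)$. Taking $p\le\eta^2/\mathrm{poly}(R,\log k)$ proves the second claim. $\blacksquare$

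**Proof of Lemma 2.** Let $D_A=\operatorname{diag}(A)$ and $f=D_A^{-1}b$. The lazy random walk $P=\mathrm{Id}-\frac12D_A^{-1}A$ has spectral gap at least $\gamma/(2C_1^2)$, and $f$ has mean zero under its stationary distribution. Up to a constant vector, $A^+b=\frac12\sum_{s\ge0}P^sf$. Contraction in $\ell_\infty$ and in the stationary $L^2$ norm gives
$$\|P^sf\|_\infty\le\|f\|_\infty\min\Big\{1,\ C_1\sqrt{\operatorname{tr}\mathcal I/I_{\min}}\;e^{-s\gamma/(2C_1^2)}\Big\}.$$
Summing over $s$ proves the lemma. $\blacksquare$

**Proof of Lemma 3.** On $(0,1/2]$ we have $\Psi'\le3B/\rho$. So the interval $(0,\epsilon)$ carries a fraction $O(\epsilon B/\rho)$ of the mass, and the same holds at the other end. Discard both ends, with $\epsilon=c\eta\rho/B$.

Divide the rest into $O(1/\rho+\log(1/\epsilon))$ intervals $J$, each of length at most $\rho/2$ and at distance at least $2|J|$ from $\{0,1\}$. Within distance $|J|$ of $J$, the function $\Psi$ is holomorphic and bounded by $B'=CB\log(1/\epsilon)$. It suffices to treat one such $J$. Subtracting a constant for the analysis, assume $\min_J\Psi=0$. Put $\lambda=C\log(B'/\eta)$.

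By (F1), the exact interpolant $\Pi$ of degree $\nu=C\log B'$ is within $1$ of $\Psi$ up to distance $c|J|$ from $J$. By (F2), the interpolant $\hat\Pi$ of the inexact values is within $\lambda$ of $\Psi$ on $J$. Use univariate root finding, to precision $|J|/B'$, to compute the convex hull $J'$ of $\{t\in J:\hat\Pi(t)\le\min_J\hat\Pi+3\lambda\}$. Then $\Psi\ge\lambda-O(1)$ on $J\setminus J'$. By convexity, $\Psi=O(\lambda)$ on $J'$.

Since $|\Psi'|=O(B'/|J|)$ on $J$, we have $\int_Je^{-\Psi}\ge c|J|/B'$. So $J\setminus J'$ may be discarded.

A polynomial of degree $\nu$ grows by a factor of at most $(1+1/\nu)^\nu\le e$ between $J'$ and its Bernstein ellipse with parameter $1+1/\nu$. Hence $\Pi$, and therefore $\Psi$, is $O(\lambda)$ on that ellipse. By (F3), Gauss-Legendre quadrature on $J'$ with $O(\nu\lambda)$ nodes has the required accuracy. $\blacksquare$

**Proof of Corollary 1.** Let $v\perp\mathbf 1$. By (1), the score of a ranking is the conditional expectation of the score of its utilities. Hence $v^\top\mathcal Iv\le Cn\|v\|_2^2$.

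For the lower bound, consider
$$Y=\frac1m\sum_{i<j}(v_i-v_j)\mathbf 1\{u_i>u_j\}.$$
The density of $u_i-u_j$ at $0$ is at least some $c_R>0$, so the derivative of $EY$ in direction $v$ is at least $c_R\|v\|_2^2$. Changing $u_i$ changes $Y$ by at most $m^{-1}\sum_j|v_i-v_j|$. The Efron-Stein inequality therefore gives $\operatorname{Var}Y\le\|v\|_2^2$. The Cramér-Rao inequality now yields $v^\top\mathcal Iv\ge nc_R^2\|v\|_2^2$, which proves the first claim.

For the second claim, let $\bar F$ be the average of the $m$ utility distribution functions. The fraction of alternatives ranked below $a$ equals $\bar F(u_a)+o_p(1)$, and $\bar F'$ is uniformly bounded below on compact sets. Hence the ranking determines $u_a$ up to $o_p(1)$. By continuity and uniform square integrability of $U_a'(u_a)$,
$$E\operatorname{Var}(U_a'(u_a)\mid\text{ranking})\to0.$$
So $\mathcal I_{aa}/n\to I_V$, and likewise for $b$.

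Put $v=e_a-e_b$. The matrix $I_V\mathrm{Id}-\mathcal I/n$ is positive semidefinite, so its quadratic form at $v$ tends to $0$. On $\mathbf 1^\perp$, the eigenvalues of $\mathcal I/n$ lie in $[c_R^2,I_V]$. It follows that $nv^\top\mathcal I^+v\to2/I_V$.

By Lemmas 1 and 2, the independent summands of $\sqrt n\,v^\top\xi$ are bounded by $\mathrm{poly}(\log N)/\sqrt n\to0$, so Lindeberg's theorem applies. By Theorem 3 with $\varepsilon=1/N$, the remainder is $o_p(n^{-1/2})$. $\blacksquare$
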